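# Optimal Risk Debt and Reward Shortfall under Nested CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$, under a nested CVaR constraint with tail mass $\alpha$ and unknown feasibility gap $\Delta$. Write $\beta=\alpha^{H-1}$. For fixed $\alpha<1$, the best previous guarantee is expected risk debt $\widetilde O(S^2A/(\beta\Delta))$ with Bayesian reward shortfall $\widetilde O((H/\Delta)S\sqrt{AK/\beta})$ after $K$ episodes. With the same oracles and policy class, we reduce the debt to $\widetilde O(SA/(\beta\Delta))$. This bound also holds with high probability at all times, and the debt is eventually nonpositive. The reward bound improves by the factor $\min\{H,1/(1-\alpha)\}^{1/2}$, and an optimistic variant needs no prior.

Under mild conditions on $S$ and $H$, we prove lower bounds that match both rates up to logarithms for every fixed $\alpha<1$. In particular, the reward shortfall of Markov policies must be linear in $S$. If the executed policy may carry one randomized budget variable, the optimal shortfall falls to $\widetilde\Theta((H/\Delta)\sqrt{SAK/\beta})$. We attain that rate in polynomial time, without a prior or any oracle.

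## 1 Introduction

How much reward must a learner give up, and how much excess risk must it incur, to learn under a time-consistent tail-risk constraint? The manuscript [1] gave the first bounds we know of. Its posterior-sampling algorithm stores the slack of occasional minimum-risk episodes in a risk bank. The resulting debt bound is quadratic in $S$, and the reward bound is linear in $S$. The lower bound in [1] confirms the factor $1/\beta$ in the debt, but leaves open the dependence on $S$, $A$ and $\Delta$.

Let $\ell=\min\{H,1/(1-\alpha)\}$, so that $\ell\le2$ when $\alpha\le1/2$. The table omits logarithms. The comparator in every row is the best feasible randomized Markov policy.

| Result | Executed policies | Reward shortfall | Risk debt |
|---|---|---|---|
| [1, Theorem 4.2], main terms | Markov | $\frac H\Delta\sqrt{\ell^3S^2AK/\beta}$ | $\ell^3S^2A/(\beta\Delta)$ |
| Theorem 4.1 | Markov | $\frac H\Delta\sqrt{\ell^2S^2AK/\beta}$ | $\min\{\ell^3,S\}\,\ell^2SA/(\beta\Delta)$ |
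| Lower bounds, Section 7 | Markov | $\frac H\Delta\sqrt{\ell^2S^2AK/\beta}$ | $\ell^2SA/(\beta\Delta)$ |
| Theorem 6.2 | budgeted | $\frac H\Delta\sqrt{\ell^5SAK/\beta}$ | $\ell^5SA/(\beta\Delta)$ |
| Lower bounds, Section 7 | budgeted | $\frac H\Delta\sqrt{\ell^2SAK/\beta}$ | $\ell^2SA/(\beta\Delta)$ |

We make four contributions.

- In the setting of [1], we improve the debt bound by the factor $\max\{\ell,S/\ell^2\}$ and the reward bound by $\sqrt\ell$. Our bounds use the gap of the true model rather than the smallest gap in the prior support.
- The debt bound is pathwise and uniform in time. An optimistic variant gives all guarantees for each fixed kernel, and bounds the reward shortfall without cancellation between episodes.
- We show that the Markov reward rate is optimal in all its parameters, and that the debt rate is optimal when $\alpha$ is bounded away from one.
- One budget variable removes both a factor $\sqrt S$ and the NP-hard planning step.

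**Relation to prior work.** The problem and the risk bank come from [1], which extends the additive-cost framework of [14]. Accumulating slack before acting optimistically also underlies conservative bandits [22]. Bounded violation for additive constraints is studied in [17]. Iterated CVaR as an objective is treated online in [8], where distorted visitation laws appear, and with a generative model in [6].

Without constraints, posterior sampling has leading-order regret proportional to $\sqrt{SAK}$ under every prior [10]. Additive constraints also admit sample complexity linear in $SA$ [16]. Theorem 7.1 shows that Markov policies cannot achieve this dependence under a nested CVaR constraint.

Our upper bounds adapt variance telescoping [2], posterior symmetry [19], and the union bound over count profiles of [23], which [16] applied to additive constraints. Risk-budget recursions are due to [4]. Rounded and robust state augmentations appear in [18] and [9]. Our lower bounds use tree constructions [7, 13] and the moment-matching method developed for estimating $L_1$ norms and distances [3, 12, 15, 21]. An extra factor of $S$ in sample complexity is known for reward-free exploration [13]. Here it arises with a single known reward and cost.

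## 2 Problem formulation and performance criteria

We use the model of [1], with $H\ge2$. Episodes start at $s_1$. Rewards $r_h(s,a)$ and costs $c_h(s,a)$ are known and lie in $[0,1]$. The time-homogeneous kernel $p$ is unknown, and the risk budget is $\tau\in(0,H]$. We write $x=(s,a)$, $X_h=(S_h,A_h)$, $p_x=p(\cdot\mid x)$ and $R_h=H-h+1$. The expectation of $\psi$ under $P$ is $P\psi$.

For $\alpha\in(0,1]$ and a finite law $P$, upper-tail CVaR is [20]

$$\mathrm{CVaR}_P(Y)=\min_z\{z+\alpha^{-1}P(Y-z)_+\}=\max\{P(\xi Y):0\le\xi\le1/\alpha,\ P\xi=1\}.\tag{2.1}$$

The minimum is attained at a value of $Y$. CVaR is monotone, translation equivariant and subadditive in $Y$, and concave in $P$.

For a randomized Markov policy $\pi$ and a possibly stage-dependent kernel $q$, set $\rho_{H+1}^{\pi,q}=0$ and

$$\rho_h^{\pi,q}(s)=\mathrm{CVaR}\big(c_h(s,A_h)+\rho_{h+1}^{\pi,q}(S_{h+1})\big).$$

Both the action and the successor are drawn inside CVaR. Let $V_h^{\pi,q}$ be the expected reward-to-go. We drop the arguments $h=1$ and $s=s_1$, and we drop $q$ when $q=p$. Define

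$$g(q)=\min_\pi\rho^{\pi,q},\qquad \Delta(q)=\tau-g(q),\qquad \mathcal V_\tau(q)=\max\{V^{\pi,q}:\rho^{\pi,q}\le\tau\}.$$

By monotonicity and concavity, $g(q)$ is computed by backward minimization over pure actions [1, Proposition 4.1].

We assume $\Delta:=\Delta(p)>0$, almost surely if $p$ is drawn from a prior. The assumption in [1] is stronger: it implies $\Delta\ge\Delta_*>0$ on the prior support. The learner knows neither $\Delta$ nor $K$.

The performance criteria are

$$\mathrm{Short}(K)=\sum_{k\le K}\big(\mathcal V_\tau(p)-V^{\pi_k}\big),\qquad \mathrm{Debt}(K)=\sum_{k\le K}(\rho^{\pi_k}-\tau).$$

Their expectations under a prior are $\mathrm{BR}_r(K)$ and $\mathrm{BR}_\rho(K)$. Summing positive parts instead gives $\mathrm{Short}^+$ and $\mathrm{Debt}^+$.

The symbol $\lesssim$ hides absolute constants. Our rates use the weight

$$\omega=\ell/\sqrt\beta,$$

whereas [1] uses $W$, where $W^2=\sum_{h<H}R_h^2\alpha^{-h}$.

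**Lemma 2.1 (Weights).** *For $a\in[0,2]$, we have $\sum_{t=1}^Ht^a\alpha^{(t-1)/2}\lesssim\ell^{a+1}$. Moreover, $H\le4\omega$ and $W^2\asymp\ell\omega^2$.*

*Proof.* The sum is at most $H^{a+1}$. Since $\alpha\le e^{-(1-\alpha)}$, it is also $O((1-\alpha)^{-a-1})$.

If $\ell=H$, then $\omega\ge H$. Otherwise $\omega\ge\ell e^{(H-1)/(2\ell)}\ge(H-1)/2$.

Finally, $\beta W^2=\sum_{t<H}(t+1)^2\alpha^{t-1}$. The first claim bounds this above. For the lower bound, use $\alpha^{t-1}\ge(1-1/\ell)^{\ell-1}\ge1/e$ for $t\le\ell$. □

## 3 An obstruction to fractional risk reduction

Randomizing inside CVaR can lose reward without reducing risk [1, Proposition 3.1]. With many successor states, this effect forces a Markov policy to choose the right subset of them. This is the source of the extra factor $\sqrt S$.

For $u\in[-1,1]^m$ and $\epsilon\le1/2$, define a law on $2m$ leaves by

$$P_u(i,\pm)=\frac{1\pm\epsilon u_i}{2m},\qquad\text{and put}\qquad |u|=\frac1m\sum_i|u_i|.$$

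Suppose a unit cost is taken at each leaf with probability $\mathsf x$, which may depend on the leaf. The risk at that leaf is $\mathsf y=\min\{\mathsf x/\alpha,1\}$.

**Proposition 3.1 (Subset rigidity).** *Let $\alpha<1$, $\mu\in[0,1]$, $0<\zeta\le\Lambda$, and $0<\epsilon\le\zeta(1-\alpha)/(m\Lambda)$. For every $\mathsf x\in[0,1]^{2m}$,*

$$\zeta\Big(\frac{1-\epsilon}2-P_u\mathsf x\Big)+\Lambda\Big(P_u\mathsf y-\frac{1-\epsilon\mu}2\Big)_+\ \ge\ \frac{\Lambda\epsilon}2(\mu-|u|)-\zeta\epsilon.$$

*Proof.* Let $\bar{\mathsf x}\le\bar{\mathsf y}$ be the uniform averages. Then $P_u\mathsf x\le\bar{\mathsf x}+\epsilon/2$ and $P_u\mathsf y\ge\bar{\mathsf y}-\epsilon|u|/2$. So the first term is at least $\zeta(1/2-\bar{\mathsf x})-\zeta\epsilon$.

If $\bar{\mathsf y}\ge1/2$, the second term is at least $\zeta(\bar{\mathsf y}-1/2)+\Lambda\epsilon(\mu-|u|)/2$. Adding the two bounds proves the claim.

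If $\bar{\mathsf y}<1/2$, the number $t$ of leaves with $\mathsf y=1$ is at most $m-1$. At the other leaves $\mathsf x=\alpha\mathsf y$. Hence $\sum\mathsf x\le t+\alpha(m-t)\le m-(1-\alpha)$. This gives $\zeta(1/2-\bar{\mathsf x})\ge\Lambda\epsilon/2$, which suffices. □

## 4 Anytime learning with a separate calibrator

Learning a good feasible policy turns out to be harder than learning a minimum-risk policy. We therefore give the two tasks to separate routines. The bank pays for exploitation errors in advance, so only the smaller calibration error can become debt.

Each routine divides its own calls into epochs of lengths $n=1,2,4,\dots$. Its empirical estimates use only the data of its current epoch. Fix $\delta\in(0,1)$, put $L_n=10\log(4SAHn/\delta)$, and write $L=L_n$ within an epoch. All optimizers are chosen measurably.

**Pooled estimates.** Let $N(x)$ count visits to $x$ over all stages, and let $\bar p_x$ be the empirical successor law. Put

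$$\mathsf d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \mathcal C(x)=\{v:N(x)\,\mathsf d^2(\bar p_x,v)\le2SL\}.$$

Let $\mathcal C$ be the set of kernels with all rows in these balls.

**Exploitation.** There are two modes.

- In *sampling mode*, draw $q_k$ from the posterior given the whole history, and execute a policy attaining $\mathcal V_\tau(q_k)$. This uses exactly the two oracles of [1].
- In *optimistic mode*, maximize $V^{\pi,q}$ over Markov $\pi$ and $q\in\mathcal C$, subject to $\rho^{\pi,q}\le\tau$. Execute any policy if this program is infeasible. No prior is needed.

**Stagewise estimates.** For $h<H$, let $N_h(x)$ be the number of stage-$h$ visits to $x$, rounded down to a power of two. Set $N_h(x)=1$ if there are none. If $N_h(x)\ge2$, let $\bar p_{h,x}$ be the empirical law of the first $N_h(x)$ stage-$h$ successors. Otherwise let it be uniform.

Let $\mathcal B_h$ be the grid of step $1/(nH)$ in $[0,R_h]$, and put

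$$\Gamma_h=SAR_hL^3,\qquad \theta_h=\sqrt{\Gamma_h/(\alpha^hn)}.$$

For $\phi:\mathcal S\to\mathcal B_{h+1}$ and $z\in\mathcal B_h$, define the *price*

$$\mathrm{pr}_h(x,\phi,z)=z+\frac1\alpha\Big[(1-\theta_h)_+\,\bar p_{h,x}\big(c_h(x)+\phi-z\big)_+-\frac{R_hL}{\theta_hN_h(x)}\Big].\tag{4.1}$$

At the last stage, $\mathrm{pr}_H(x,\phi,z)=z+(c_H(x)-z)_+/\alpha$.

**Calibration.** A calibrator runs a backward recursion from $f_{H+1}=0$. It executes the minimizing actions and reports a number $\underline g\ge0$.

- The *stagewise calibrator* takes $f_h(s)$ to be the least element of $\mathcal B_h$ that is at least $\min_{a,z}\mathrm{pr}_h((s,a),f_{h+1},z)$. Such an element exists because $z=R_h$ has price at most $R_h$. It reports $\underline g=(f_1(s_1)-2/n)_+$.
- The *pooled calibrator* takes $f_h(s)=\min_a\min_{v\in\mathcal C(s,a)}\mathrm{CVaR}_v(c_h(s,a)+f_{h+1})$. It reports $\underline g=f_1(s_1)$.

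We use the stagewise calibrator if $\ell^3\le S$, and the pooled one otherwise. Set $\sigma_{\rm cal}=\min\{\ell^3,S\}$ and $\sigma_{\rm ex}=S$. For a sufficiently large absolute constant $C_*$, define $F(0)=G(0)=0$ and

$$F(k)=C_*\omega\sqrt{\sigma_{\rm cal}SAkL_k^3},\qquad G(k)=C_*\omega\sqrt{\sigma_{\rm ex}SAkL_k^3},\qquad T_k=G(k)+F(2k).$$

**Algorithm 1.** Start with $\mathsf B_0=0$. In episode $k$:

1. If $\mathsf B_{k-1}<T_k$, calibrate and set $\mathsf B_k=\mathsf B_{k-1}+(\tau-\underline g_k)_+$.
2. Otherwise, exploit and set $\mathsf B_k=\mathsf B_{k-1}$.

**Theorem 4.1 (Anytime guarantees).** *Let $\alpha\in(0,1]$. Run Algorithm 1 in sampling mode under any prior, or in optimistic mode on any fixed kernel. There is an integer-valued random variable $Z\ge0$ with $\mathbb EZ\le\delta$ such that, almost surely and for all $K$,*

$$\mathrm{Debt}(K)\le\big(F(K)-K\Delta/2\big)_++2HZ,\tag{4.2}$$

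$$\mathrm{Debt}^+(K)\le F(K)+G(K)+HZ,\tag{4.3}$$

$$N_K^{\rm cal}\le1+T_K/\Delta+Z,\tag{4.4}$$

*where $N_K^{\rm cal}$ counts calibration episodes. In optimistic mode we also have*

$$\mathrm{Short}^+(K)\le G(K)+H(1+T_K/\Delta)+2HZ.\tag{4.5}$$

*In sampling mode, $\mathrm{BR}_r(K)$ is at most the expectation of the right side of (4.5).*

Probabilities in sampling mode include the draw of $p$.

**Corollary 4.2 (Rates).** *With probability at least $1-\delta$,*

$$\sup_K\mathrm{Debt}(K)\le\widetilde O\big(\sigma_{\rm cal}\,\omega^2SA/\Delta\big),$$

*and $\mathrm{Debt}(K)\le0$ for every $K\ge K_0$, where $K_0=\widetilde O(\sigma_{\rm cal}\omega^2SA/\Delta^2)$. Under the assumptions of [1], sampling mode with $\delta=1/2$ satisfies, for every $K$,*

$$\mathrm{BR}_r(K)\le\widetilde O\Big(\frac H{\Delta_*}\,\omega S\sqrt{AK}\Big),\qquad \mathrm{BR}_\rho(K)\le\widetilde O\Big(\frac{\min\{\ell^3,S\}\,\omega^2SA}{\Delta_*}\Big).$$

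*The logarithms in the debt bounds do not involve $K$.*

*Proof.* We have $F(K)\le K\Delta/2$ whenever $K/L_K^3\ge4C_*^2\sigma_{\rm cal}\omega^2SA/\Delta^2$. This holds beyond some $K_0$ of the stated size. So the first term of (4.2) is at most $F(K_0)$, and it vanishes for $K\ge K_0$. Now use $\mathbb P(Z>0)\le\mathbb EZ\le\delta$ and $\Delta\le H\le4\omega$. □

## 5 Analysis

We state two estimates and deduce Theorem 4.1 from them. The first is a simulation inequality with weight $\omega$ in place of $W$. Its truncation at one also removes the need to treat rarely visited rows separately.

**Lemma 5.1 (Truncated simulation).** *For a Markov policy $\pi$ and a stage-dependent kernel $q$, put*

$$D^2=\mathbb E^{\pi,p}\min\Big\{1,\sum_{h<H}\mathsf d^2(p_{X_h},q_{h,X_h})\Big\}.$$

*Then $\rho^{\pi,p}-\rho^{\pi,q}\lesssim\omega D$ and $V^{\pi,q}-V^{\pi,p}\lesssim\omega D$.*

For an exploitation episode, let $v_k=\mathcal V_\tau(q_k)$ in sampling mode and $v_k=\mathcal V_\tau(p)$ otherwise.

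**Lemma 5.2 (Epoch guarantees).** *For an epoch of length $n$, the following hold outside an event of probability at most $\delta/(4n^2)$. Sums run over the executed episodes of the epoch.*

1. *For a calibration epoch, $\underline g_k\le g(p)$ throughout, and $\sum_k(\rho^{\pi_k}-\underline g_k)\lesssim\omega\sqrt{\sigma_{\rm cal}SAnL_n^3}$.*
2. *For an exploitation epoch, $\sum_k(\rho^{\pi_k}-\tau)_++\sum_k(v_k-V^{\pi_k})_+\lesssim\omega\sqrt{\sigma_{\rm ex}SAnL_n^3}$.*

Appendix A proves Lemma 5.1 and the pooled cases of Lemma 5.2. Appendix B treats the stagewise calibrator.

*Proof of Theorem 4.1.* Call an epoch and its episodes *bad* if its exceptional event occurs, and *good* otherwise. Let $Z$ be the total length of the bad epochs of both routines. Then $\mathbb EZ\le2\sum_{j\ge0}\delta/(4\cdot2^j)=\delta$.

The first $k$ calls of a routine lie in epochs of length at most $k$. All summands in Lemma 5.2 are nonnegative. Summing a geometric series and taking $C_*$ large, the good episodes up to time $k$ contribute at most $F(k)$ to the calibration sum and $G(k)$ to the exploitation sums. This gives (4.3).

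Every deposit lies in $[0,\tau]$. A good calibration episode deposits $\tau-\underline g_k\ge\Delta$. Just before the last calibration up to time $K$, the bank is below $T_K$ and is at least $(N_K^{\rm cal}-1-Z)\Delta$. This gives (4.4).

For (4.2), let $k\le K$ be the last exploitation episode, with $k=0$ if there is none. The debt of a good calibration episode $j$ is $\rho^{\pi_j}-\underline g_j$ minus its deposit. The debt of a bad episode is at most $H$ minus its deposit, if any. Therefore

$$\mathrm{Debt}(K)\le F(K)+G(k)+HZ-\mathsf B_K.$$

The switching rule gives $\mathsf B_K\ge T_k+(K-k-Z)\Delta$. Hence

$$\mathrm{Debt}(K)\le F(K)-F(2k)-(K-k)\Delta+2HZ.$$

If $2k\ge K$, the right side is at most $2HZ$. Otherwise it is at most $F(K)-K\Delta/2+2HZ$.

For (4.5), good exploitation episodes lose at most $G(K)$ in total. There are at most $N_K^{\rm cal}+Z$ other episodes, and each loses at most $H$.

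In sampling mode, the decision to exploit is determined by the history. Given that history, $q_k$ and $p$ have the same law. We may therefore replace $\mathcal V_\tau(p)$ by $v_k$ in the expected shortfall of each exploitation episode, and the same count applies. □

## 6 Computational complexity

Exact constrained planning over Markov policies is NP-hard [1, Proposition 6.2]. We now keep the Markov comparator but let the executed policy carry one number.

**Definition 6.1 (Budgeted policy).** A budgeted policy has a variable $b_h$ in a finite set, with $b_1$ fixed. At stage $h$ it draws an *option* $(A_h,\phi_h)$ from a law depending on $(S_h,b_h)$. It plays $A_h$ and sets $b_{h+1}=\phi_h(S_{h+1})$. Its risk is $\rho_1(s_1,b_1)$, where $\rho_{H+1}=0$ and

$$\rho_h(s,b)=\mathrm{CVaR}\big(c_h(s,A_h)+\rho_{h+1}(S_{h+1},\phi_h(S_{h+1}))\big).$$

The option and the successor are both drawn inside CVaR.

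Markov policies are the special case of a constant budget.

**Theorem 6.2 (Learning without oracles).** *There is an exploitation routine with budgeted policies that has the following property. Use it in Algorithm 1 with the stagewise calibrator and $\sigma_{\rm cal}=\sigma_{\rm ex}=\ell^3$. Then (4.2)–(4.5) hold for every fixed kernel with $\Delta>0$, and episode $k$ takes $\mathrm{poly}(S,A,H,k)$ arithmetic operations. In particular, with probability at least $1-\delta$ and for all $K$,*

$$\mathrm{Short}^+(K)\le\widetilde O\Big(\frac H\Delta\,\omega\sqrt{\ell^3SAK}\Big),\qquad \mathrm{Debt}(K)\le\widetilde O\Big(\frac{\ell^3\omega^2SA}\Delta\Big).$$

Once the CVaR threshold is fixed, randomizing the next budget makes each planning step a linear program. Its solutions can be drawn from a small family of continuations that does not depend on the current stage's data. Appendix C gives the routine and the proof.

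## 7 Information-theoretic lower bounds

Throughout this section, $c>0$ and $C_0$ are absolute constants, and

$$0<\alpha<1,\qquad A\ge2,\qquad H\ge\log_AS+\frac3{1-\alpha},\qquad S\ge C_0H,\qquad 0<\Delta\le\frac1{16}.\tag{7.1}$$

An *instance* consists of known rewards, costs and $\tau$, together with a prior under which every kernel has gap exactly $\Delta$. The learner may know the instance and $K$, and has unlimited computation. We write $K_1$ for a threshold that is polynomial in $S,A,H,1/\Delta$ and $1/\beta$.

**Theorem 7.1 (Markov policies).** *For every $K\ge K_1$ there is an instance on which every learner executing Markov policies satisfies*

$$\mathrm{BR}_r(K)+\frac H{4\Delta}\mathrm{BR}_\rho(K)\ge c\,\frac H\Delta\cdot\frac{\omega S\sqrt{AK}}{\log S}.$$

Thus even a learner allowed debt $c\,\omega S\sqrt{AK}/\log S$ cannot improve the reward rate of Corollary 4.2 by more than logarithms. The instance has a known policy with slack $\Delta$ in every model, so supplying a safe baseline does not help.

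**Theorem 7.2 (Markov or budgeted policies).**

1. *There are an instance and a time $K\ge c\,\omega^2SA/\Delta^2$ at which every learner has $\mathrm{BR}_\rho(K)\ge K\Delta/4$.*
2. *For every $K\ge K_1$ there is an instance on which every learner satisfies*
$$\mathrm{BR}_r(K)+\frac H{4\Delta}\mathrm{BR}_\rho(K)\ge c\,\frac H\Delta\,\omega\sqrt{SAK}.$$

For bounded $\ell$, part 1 matches both the debt bound and the repayment time $K_0$ of Corollary 4.2. Part 2 matches Theorem 6.2. The proofs are in Appendix D.

## 8 Limitations and conclusion

For every fixed $\alpha<1$, our results determine the worst-case debt and the large-$K$ reward shortfall up to logarithms in the range (7.1). They also separate Markov from budgeted policies by a factor $\sqrt S$.

As $\alpha$ approaches one, a factor $\min\{\ell^3,S\}$ remains between the Markov debt bounds. The lower bounds do not cover $S<C_0H$. The optimistic Markov mode needs an oracle that also optimizes over kernels, while the sampling mode uses the oracles of [1] and the budgeted routine uses none. Rewards and costs are assumed known. Finally, bounded debt concerns a signed sum and does not make individual episodes feasible.

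## A Simulation and pooled estimates

### A.1 Proof of Lemma 5.1

We bound the drift of the $q$-risk along the adverse path law of $p$, one dyadic block of stages at a time.

**The adverse law.** At $(h,s)$, let $P$ and $Q$ be the joint action–successor laws under $p$ and $q$. Let $\xi$ attain the maximum in (2.1) for $\rho_h^{\pi,p}(s)$. Let $\widetilde{\mathbb P}$ be the path law with steps $\xi P$. Then $\rho^{\pi,p}=\widetilde{\mathbb E}\sum_hc_h(X_h)$. On paths up to $S_h$, we have $\widetilde{\mathbb P}\le\alpha^{-(h-1)}\mathbb P^{\pi,p}$.

Put $f_h=\rho_h^{\pi,q}$ and $Y_h=c_h(X_h)+f_{h+1}(S_{h+1})-f_h(S_h)$. Since $f_H=\rho_H^{\pi,p}$, we have $\widetilde{\mathbb E}Y_H=0$. Thus

$$\rho^{\pi,p}-\rho^{\pi,q}=\sum_{h<H}\widetilde{\mathbb E}Y_h.$$

**One step.** Fix $(h,s)$ and $R\ge R_h$. Write $\mu_h=P(\xi Y_h)$ and $e_h^2=\mathsf d^2(P,Q)/\alpha$. We have $|Y_h|\le R$ and $\mathrm{CVaR}_Q(Y_h)=0$. So some $z$ with $|z|\le R$ satisfies $Q[\xi(Y_h-z)]\le\alpha^{-1}Q(Y_h-z)_+=-z$. Consequently

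$$\mu_h\le(P-Q)[\xi(Y_h-z)]=(P-Q)\psi,\qquad\text{where }\psi=\xi Y_h-z(\xi-1).$$

The identity $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ gives

$$(P-Q)\psi\le2\,\mathsf d(P,Q)\sqrt{P\psi^2}+\mathsf d^2(P,Q)\|\psi\|_\infty.$$

Now use $P(\xi Y_h)^2\le P(\xi Y_h^2)/\alpha$ and $P(\xi-1)^2\le(1-\alpha)/\alpha$, where the squares are inside the expectations, together with $\|\psi\|_\infty\le2R/\alpha$. This yields

$$\mu_h\le2e_h\Big(\sqrt{P(\xi Y_h^2)}+R\sqrt{1-\alpha}\Big)+2Re_h^2.\tag{A.1}$$

**One block.** For a power of two $t<H$, let $I=\{h\ge1:t\le H-h<2t\}$ and $R=2t$. Put $\eta_h=\mathsf d^2(p_{X_h},q_{h,X_h})\le2$. For $h\in I$, let $\mathbf 1_h$ indicate that $\sum_{j\in I,\,j<h}\eta_j\le1$. This indicator is determined by the path up to $S_h$, and

$$\sum_{h\in I}\mathbf 1_h\eta_h\le3\min\Big\{1,\sum_{h<H}\eta_h\Big\}.$$

Set $e^2=3\alpha^{-(H-t)}D^2$. Since $\alpha e_h^2=\mathbb E^{\pi,p}[\eta_h\mid S_h]$, domination of the path laws gives

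$$\sum_{h\in I}\widetilde{\mathbb E}[\mathbf 1_he_h^2]\le e^2,\qquad \widetilde{\mathbb P}(\mathbf 1_h=0\text{ for some }h\in I)\le e^2.$$

Define $E=\sum_I\widetilde{\mathbb E}[\mathbf 1_h(\mu_h)_+]$ and $\Sigma^2=\sum_I\widetilde{\mathbb E}[\mathbf 1_hY_h^2]$. The process

$$M_h=f_{\min I}(S_{\min I})+\sum_{j\in I,\,j<h}\mathbf 1_jY_j$$

is a stopped sum of accumulated cost and remaining risk, so it lies in $[0,R]$. Its squared distance from $R$ has increments

$$(R-M_{h+1})^2-(R-M_h)^2=\mathbf 1_hY_h^2-2(R-M_h)\mathbf 1_hY_h.$$

Summing and taking expectations gives $\Sigma^2\le R^2+2RE$.

By (A.1) and Cauchy–Schwarz,

$$E\le2e\Sigma+2Re\sqrt{(1-\alpha)t}+2Re^2.$$

Also $2e\Sigma\le2Re+E/2+4Re^2$. Hence $E\le4Re(1+\sqrt{(1-\alpha)t})+12Re^2$.

Any sum of consecutive $Y_h$ within $I$ is at most $R$. The terms after stopping therefore contribute at most $Re^2$ in expectation, and

$$\sum_{h\in I}\widetilde{\mathbb E}Y_h\le\min\{R,E+Re^2\}\le17Re\big(1+\sqrt{(1-\alpha)t}\big).$$

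**Summing the blocks.** For $a\in\{1,3/2\}$, we have $t^a\alpha^{(t-1)/2}\lesssim\sum_{t/2<j\le t}j^{a-1}\alpha^{(j-1)/2}$. Since $e=\sqrt3D\beta^{-1/2}\alpha^{(t-1)/2}$, Lemma 2.1 bounds the total by

$$O\big(D\beta^{-1/2}(\ell+\sqrt{1-\alpha}\,\ell^{3/2})\big)=O(\omega D).$$

For the reward inequality, apply this result with tail mass one and costs $1-r_h$. The bound is $O(HD)$, and $H\le4\omega$. □

### A.2 Proof of Lemma 5.2 for the pooled routines

We use the following conversion, whose fixed-time form is [1, Lemma C.3]. If $y_k\in[0,b]$ is adapted, then with probability at least $1-e^{-L}$, all partial sums satisfy

$$\sum_k\mathbb E[y_k\mid\text{past}]\le2\sum_ky_k+2bL.\tag{A.2}$$

Indeed, $e^{-t}\le1-t/2$ on $[0,1]$ makes $\exp\{b^{-1}\sum_k(\frac12\mathbb E[y_k\mid\text{past}]-y_k)\}$ a supermartingale, and Ville's inequality applies. In our applications the past includes $p$ and the current policy and model, and $y_k=0$ outside the epoch.

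Given $p$, generate an independent successor sequence for each row in advance. The method of types [5] gives $\mathbb P(N\,\mathrm{KL}(\bar p\,\|\,p_x)>t)\le(N+1)^Se^{-t}$ for a prefix of length $N$. Also $\mathsf d^2\le\mathrm{KL}$. A union bound over rows and $N\le nH$ shows that $p\in\mathcal C$ throughout the epoch, except with probability $SAHne^{-L}$.

In sampling mode, both $\mathcal C$ and membership of episode $k$ in the epoch are determined by the history. Hence the expected number of episodes in the epoch with $q_k\notin\mathcal C$ equals the expected number with $p\notin\mathcal C$. This number is at most $SAHn^2e^{-L}$.

Outside these events, each pooled routine uses a model $q_k$ with rows in the confidence balls. The triangle inequality gives $\mathsf d^2(p_x,q_{k,h,x})\le16SL/(N_k(x)+1)$, where $N_k$ is the count before episode $k$.

Let $n_k(x)$ count the visits in episode $k$, and put

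$$y_k=\min\Big\{1,\sum_x\frac{16SL\,n_k(x)}{N_k(x)+1}\Big\}.$$

The quantity $D_k^2$ of Lemma 5.1 is at most $\mathbb E[y_k\mid\text{past}]$. Using $\min\{1,t\}\le2\log(1+t)$ and telescoping each row,

$$\sum_ky_k\le32S^2AL\log(nH+1).$$

By (A.2) and Cauchy–Schwarz, $\sum_kD_k\lesssim S\sqrt{An}\,L$.

In exploitation, $\rho^{\pi_k,q_k}\le\tau$ and $V^{\pi_k,q_k}\ge v_k$. In pooled calibration, $\underline g_k=\rho^{\pi_k,q_k}\le g(p)$. Lemma 5.1 now gives both claims with $\sigma_{\rm ex}=S$ or $\sigma_{\rm cal}=S$, respectively. The total failure probability is at most

$$(4SAHn)^3e^{-L}\le\delta/(4n^2).\tag{A.3}$$

□

## B Stagewise estimates

Fix an epoch. Given $p$, generate an independent successor sequence for every pair $(h,x)$ in advance. Let $\bar p$ be the empirical law of a prefix of length $N$, and fix $\psi:\mathcal S\to[0,1]$. Hoeffding's relative-entropy bound [11], together with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, gives

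$$\mathbb P\big(N(\sqrt{\bar p\psi}-\sqrt{p_x\psi})^2>t\big)\le2e^{-t}.\tag{B.1}$$

We also use the implication

$$(\sqrt a-\sqrt b)^2\le\varepsilon\quad\Longrightarrow\quad(1-\theta)_+\,a\le b+\varepsilon/\theta\qquad(\theta>0).\tag{B.2}$$

For $\theta<1$ it follows from $(\sqrt b+\sqrt\varepsilon)^2\le b/(1-\theta)+\varepsilon/\theta$. For $\theta\ge1$ it is trivial.

The next lemma adapts the profile argument of [23] to square-root deviations.

**Lemma B.1 (Adaptive continuations).** *Fix $h<H$. Suppose a fixed rule maps the stagewise counts and estimates of stages after $h$ to a set of at most $e^L$ functions $\mathcal S\to[0,1]$. Let $\Psi_k$ be its value in episode $k$. Using that episode's estimates, put*

$$\chi_{k,h}(x)=\frac L{N_h(x)}+\max_{\psi\in\Psi_k}\big(\sqrt{\bar p_{h,x}\psi}-\sqrt{p_x\psi}\big)^2.$$

*With probability at least $1-(L+1)e^{-L}$, we have $\sum_k\mathbb E^{\pi_k,p}\chi_{k,h}(X_h)\lesssim\Gamma_h$.*

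*Proof.* Each rounded count takes at most $L$ values. The counts of stages after $h$ therefore double at most $u=\lfloor SA(H-h)L\rfloor$ times in total. List the doublings in order, breaking ties by stage. The list is a word of length at most $u$ over at most $SAH$ letters. There are at most $e^{uL}$ such words.

Condition on the successor sequences of stages after $h$. Every prefix of a possible word $w$ then determines an output of the rule. The union $\Psi(w)$ of these outputs has at most $e^{2L}$ members and is independent of the stage-$h$ sequences.

For a count value $N$, let $\Xi_{w,N}(x)$ be $N$ times the maximum of $(\sqrt{\bar p\psi}-\sqrt{p_x\psi})^2$ over $\psi\in\Psi(w)$. Here $\bar p$ is the estimate of $(h,x)$ at count $N$. These variables are independent across $x$. Integrating (B.1) gives $\mathbb Ee^{\Xi_{w,N}(x)/2}\le3e^{2L}\le e^{3L}$. This also holds for $N=1$, where $\Xi_{w,N}\le1$.

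By Markov's inequality and a union bound, with probability at least $1-Le^{-L}$,

$$\sum_x\Xi_{w,N}(x)\le6SAL+2(u+1)L\qquad\text{for all }w,N.$$

Take the realized word, for which $\Psi_k\subseteq\Psi(w)$ for all $k$. A pair $(h,x)$ is visited at most $2N$ times while its rounded count is $N$. Hence

$$\sum_k\chi_{k,h}(X_{k,h})\le2\sum_N\sum_x\big(L+\Xi_{w,N}(x)\big)\lesssim SAR_hL^3.$$

Apply (A.2) with $b=L+1$. □

Call a budgeted policy a *plan* if $b_h\in\mathcal B_h$ and each of its triples $(h,s,b)$ has a threshold $z\in\mathcal B_h$ at which the mean price of its options is at most $b$. The stagewise calibrator is a plan with $b_h=f_h(S_h)$.

**Lemma B.2 (Risk of plans).** *Suppose a plan is executed in every episode. Suppose also that, for each $h<H$, the sets $\Psi_k$ contain every function $(c_h(x)+\phi-z)_+/R_h$ that the plan uses. On the events of Lemma B.1,*

$$\sum_k(\rho^{\pi_k}-b_{k,1})_+\lesssim\omega\sqrt{\ell^3SAnL^3},$$

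*where $b_{k,1}$ is the initial budget in episode $k$.*

*Proof.* Fix an episode and a triple $(h,s,b)$ with $h<H$. Put $\bar\theta=(1-\theta_h)_+$ and $Y=(c_h(x)+\phi-z)_+$. By (B.2),

$$\bar\theta^2p_xY\le\bar\theta\,\bar p_{h,x}Y+\frac{R_h}{\theta_h}\Big(\chi_{k,h}(x)-\frac L{N_h(x)}\Big).$$

Average over options, and use (2.1), (4.1) and $z\ge0$. This gives

$$\bar\theta^2\,\mathrm{CVaR}\big(c_h(X_h)+b_{h+1}\big)\le b+\frac{R_h}{\alpha\theta_h}\mathbb E[\chi_{k,h}(X_h)\mid s,b].$$

The CVaR is at most $R_h$, and $1-\bar\theta^2\le2\theta_h$. So removing $\bar\theta^2$ costs at most $2\theta_hR_h$. At stage $H$, the price condition directly gives $\rho_H(s,b)\le b$.

For $Y'\ge0$ we have $\mathrm{CVaR}(Y+Y')\le\mathrm{CVaR}(Y)+\mathbb EY'/\alpha$. Backward induction therefore yields

$$\rho^{\pi_k}-b_{k,1}\le\sum_{h<H}R_h\Big(2\theta_h+\frac{\mathbb E^{\pi_k,p}\chi_{k,h}(X_h)}{\alpha^h\theta_h}\Big).$$

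Sum over $k$ and substitute $\theta_h$. The result is

$$O\Big(\sum_{h<H}R_h\sqrt{n\Gamma_h/\alpha^h}\Big)=O\Big(\sqrt{SAnL^3}\sum_{h<H}R_h^{3/2}\alpha^{-h/2}\Big).\tag{B.3}$$

By Lemma 2.1, the last sum is $O(\ell^{5/2}\beta^{-1/2})$. □

**Lemma B.3 (Optimism).** *Fix a Markov policy $\pi^\circ$ that depends only on $p$. There are functions $b_h^\circ,z_h^\circ:\mathcal S\to\mathcal B_h$ with $b_1^\circ(s_1)\le\rho^{\pi^\circ}+2/n$ and the following property. With probability at least $1-4SAHLe^{-L}$, throughout the epoch,*

$$\sum_a\pi_h^\circ(a\mid s)\,\mathrm{pr}_h\big((s,a),b_{h+1}^\circ,z_h^\circ(s)\big)\le b_h^\circ(s)\qquad(h\le H),\tag{B.4}$$

$$(p_x-\bar p_{h,x})V_{h+1}^{\pi^\circ}\le2R_h\sqrt{L/N_h(x)}\qquad(h<H).\tag{B.5}$$

*Proof.* Set $b_{H+1}^\circ=0$. Let $z_h^\circ(s)$ minimize

$$z+\alpha^{-1}\mathbb E^{\pi^\circ,p}\big[(c_h(s,A_h)+b_{h+1}^\circ(S_{h+1})-z)_+\mid S_h=s\big]$$

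over $\mathcal B_h$. Let $b_h^\circ(s)$ be this minimum, rounded up to the grid. Taking $z=R_h$ shows that it lies in $\mathcal B_h$.

Rounding an optimal threshold upward adds at most one grid step, and so does rounding the value. Induction gives $b_h^\circ\le\rho_h^{\pi^\circ}+2R_h/(nH)$.

For each $(h,x)$ and each count value, apply (B.1) with $t=L$ to the two fixed functions $(c_h(x)+b_{h+1}^\circ-z_h^\circ(s))_+/R_h$ and $V_{h+1}^{\pi^\circ}/R_h$. The resulting bounds hold trivially at count one. The first gives (B.4) through (B.2). The second gives (B.5), because $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$. □

*Proof of Lemma 5.2 for the stagewise calibrator.* Take $\pi^\circ$ of minimum risk. Prices are nondecreasing in $\phi$, so (B.4) and induction give $f_h\le b_h^\circ$. Thus $\underline g_k\le g(p)$.

At stage $h$, let $\Psi_k$ consist of the functions $(c_h(x)+f_{h+1}-z)_+/R_h$ for all $x$ and $z$. There are at most $SA(nH^2+1)\le e^L$ of them, and they depend only on later stages. Lemma B.2 now gives the claimed sum, since the offset $2/n$ adds at most $2$. The failure probability is within (A.3). □

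## C Proof of the polynomial-time result

*Proof of Theorem 6.2.* We construct the routine and prove part 2 of Lemma 5.2 for it, with $\sigma_{\rm ex}=\ell^3$. The proof of Theorem 4.1 then applies unchanged.

**The routine.** We compute sets of available budgets $\mathcal D_h(s)\subseteq\mathcal B_h$ and values $U_h(s,b)$ backward. Start from $\mathcal D_{H+1}(s)=\{0\}$ and $U_{H+1}=0$.

For $x$, $z\in\mathcal B_h$ and $\eta>0$, let $\phi_\eta(s')$ be the smallest maximizer of

$$U_{h+1}(s',b')-\eta\,(c_h(x)+b'-z)_+\qquad\text{over }b'\in\mathcal D_{h+1}(s').$$

The penalty is nondecreasing in $b'$, so $\phi_\eta(s')$ is nonincreasing in $\eta$. Hence the *menu* $\mathcal M_h(x,z)=\{\phi_\eta:\eta>0\}$ has at most $S|\mathcal B_1|$ members. It depends only on the estimates of later stages.

At state $s$, give the option $(a,\phi)$ the value

$$r_h(x)+\bar p_{h,x}U_{h+1}(\cdot,\phi(\cdot))+2R_h\sqrt{L/N_h(x)},\qquad x=(s,a).$$

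At stage $H$ its value is $r_H(x)$.

For each $b\in\mathcal B_h$, maximize the mean value over a threshold $z$ and a law on options with $\phi\in\mathcal M_h((s,a),z)$, subject to mean price at most $b$. Put $b$ in $\mathcal D_h(s)$ if this program is feasible. Let $U_h(s,b)$ be its optimum, truncated at $R_h$. The set $\mathcal D_h(s)$ contains $R_h$ and is upward closed in $\mathcal B_h$. The function $U_h(s,\cdot)$ is nondecreasing.

Execute the optimizing laws from the largest grid point $b_1\le\min\{H,\tau+2/n\}$. If $b_1\notin\mathcal D_1(s_1)$, execute any policy.

Menus are computed from the intersection points of polynomially many lines. For fixed $z$, the program has one inequality over a simplex, so it suffices to examine pairs of options. Since $|\mathcal B_1|=nH^2+1$ and $n\le k$, the running time is polynomial.

**Menus lose nothing.** Fix $x$ and $z$. To any $\phi$ with available budgets, associate the point

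$$(y_\phi,u_\phi)=\big(\bar p_{h,x}(c_h(x)+\phi-z)_+,\ \bar p_{h,x}U_{h+1}(\cdot,\phi(\cdot))\big).$$

We claim that some mixture of menu members has $y\le y_\phi$ and $u\ge u_\phi$. Otherwise this closed quadrant is disjoint from the compact convex hull of the menu points. Strict separation gives $a_1,a_2\ge0$ such that $a_1u-a_2y$ is larger at $\phi$ than at every menu member. After a small perturbation, $a_1,a_2>0$. This contradicts the pointwise optimality of $\phi_{a_2/a_1}$.

**Optimism.** Apply Lemma B.3 to a policy $\pi^\circ$ attaining $\mathcal V_\tau(p)$. We show by backward induction that

$$b_h^\circ(s)\in\mathcal D_h(s),\qquad U_h(s,b_h^\circ(s))\ge V_h^{\pi^\circ}(s).$$

Draw $a\sim\pi_h^\circ(\cdot\mid s)$, and use continuation $b_{h+1}^\circ$ with threshold $z_h^\circ(s)$. By (B.4), the mean price is at most $b_h^\circ(s)$. By (B.5) and the inductive hypothesis, the mean value is at least $V_h^{\pi^\circ}(s)$. Replacing each continuation by a dominating menu mixture completes the step.

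Since $b_1\ge b_1^\circ(s_1)$, the initial budget is available and $U_1(s_1,b_1)\ge\mathcal V_\tau(p)$.

**Errors.** At stage $h$, let $\Psi_k$ contain $(c_h(x)+\phi-z)_+/R_h$ and $U_{h+1}(\cdot,\phi(\cdot))/R_h$ for all $x$, $z$ and $\phi\in\mathcal M_h(x,z)$. This set depends only on later stages and has at most $2S^2A|\mathcal B_1|^2\le e^L$ members.

The executed policy is a plan with $b_1\le\tau+2/n$. So Lemma B.2 bounds $\sum_k(\rho^{\pi_k}-\tau)_+$.

For the reward, $U_h(s,b)$ is at most the mean value of the executed options. The bonus and the estimation error in that value are each at most $2R_h\sqrt{\chi_{k,h}(x)}$. Telescoping gives

$$\mathcal V_\tau(p)-V^{\pi_k}\le U_1(s_1,b_1)-V^{\pi_k}\le4\sum_{h<H}R_h\,\mathbb E^{\pi_k,p}\sqrt{\chi_{k,h}(X_h)}.$$

By Cauchy–Schwarz and Lemma B.1, the right side sums to $O(\sum_hR_h\sqrt{n\Gamma_h})$, which is within (B.3). The failure probability is again within (A.3). □

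## D The lower-bound constructions

### D.1 A common family of MDPs

Under (7.1), $\ell=1/(1-\alpha)$. Put

$$R=\lfloor\ell\rfloor,\qquad \vartheta=\min\{\alpha,1-\alpha\},\qquad M=A\lfloor S/8\rfloor.$$

The parameters $m\le S/8$, $\epsilon\le1/2$, $r_0\le1/2$ and $\tau_0\in[R/4,R/2]$ are chosen later. Unspecified costs are zero. The MDP has five parts.

- **Entry.** There are states $o_1=s_1,\dots,o_{R+1}$ and $v_2,\dots,v_{R+1}$. For $t\le R$, state $o_t$ moves to $v_{t+1}$ with probability $\vartheta$ and to $o_{t+1}$ otherwise. For $2\le t\le R$, state $v_t$ moves to $v_{t+1}$. State $o_{R+1}$ is absorbing and costs $\tau_0/R$ in each of the last $R$ stages.
- **Tree.** State $v_{R+1}$ is the root of a layered tree occupying stages $R+1,\dots,H-R$. The layer at stage $H-R-d$ has $\lceil\lfloor S/8\rfloor/A^d\rceil$ nodes. At an internal node each action names a child, and every child is named. The named child is reached with probability $\alpha$. Otherwise the process enters an absorbing null state.
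- **Arms.** The $M$ state–action pairs of the last layer are called arms. Arm $j$ moves to a leaf drawn from $P_{u^j}$ with probability $\alpha$, and to the null state otherwise. Only the vectors $u^j\in[-1,1]^m$ are unknown.
- **Leaves.** The action *take* costs one and leads to an absorbing state of unit cost, for a total cost of $R$. The other actions *skip* to the null state.
- **Fallback.** When present, one action at $s_1$ replaces the entry transition by a move to an absorbing idle state. That state costs $(\tau-\Delta)/R$ in each of the last $R$ stages.

The fallback action and the idle state have reward zero. All other rewards are $1/2$, with an extra $r_0$ for *take*. By (7.1), the first tree layer has one node. At most $S/2+2H+3\le S$ states are used, and we pad with unreachable ones.

Define

$$\kappa=1-(1-\vartheta/\alpha)^R,\qquad \varrho=\big(1-(1-\vartheta)^R\big)\alpha^{H-2R}.$$

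A policy that avoids the fallback reaches a leaf with probability $\varrho$.

If $\alpha<1/2$, then $R=1$, $\kappa=1$ and $\varrho=\beta$. If $\alpha\ge1/2$, then $R\vartheta/\alpha\ge1$, $\alpha^R\ge1/4$ and $\alpha^{R-1}\ge1/e$. In both cases,

$$\kappa\ge1/2,\qquad \vartheta\beta\le\varrho\le11\beta,\qquad R/\sqrt\varrho\gtrsim\omega.\tag{D.1}$$

Consider a Markov policy that avoids the fallback. Let $w$ be its arm law conditional on reaching the last tree layer, and put $\bar u=\sum_jw(j)u^j$. Let $\mathsf x$ be its take probabilities, with $\mathsf y$ as in Section 3. Then

$$V^\pi=\frac H2+r_0\varrho\,P_{\bar u}\mathsf x,\qquad \rho^\pi=\tau_0+\kappa\,(R\,P_{\bar u}\mathsf y-\tau_0)_+.\tag{D.2}$$

The reward formula is immediate. For the risk, a leaf has risk $R\mathsf y$. At each tree node, mass $1-\alpha$ goes to a state of risk zero, so CVaR is the conditional mean given survival. The root therefore has risk $\rho'=RP_{\bar u}\mathsf y$.

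If $\rho'\le\tau_0$, every $o_t$ has risk $\tau_0$, because $1-\vartheta\ge\alpha$. Otherwise each entry step gives weight $\vartheta/\alpha$ to $\rho'$, for a total weight of $\kappa$. This proves (D.2).

### D.2 Hiding one arm

Draw an arm $J$ uniformly. Independently draw $u^J\sim\mathsf P_1$ and $u^j\sim\mathsf P_0$ for $j\ne J$. We use two choices.

**Simple prior.** Take $m=1$, with $\mathsf P_0$ the point mass at $0$ and $\mathsf P_1$ the point mass at $-1$. Put $d=0$.

**Moment-matched prior.** Take $m=\lfloor S/8\rfloor$ and $d=2\lceil\log_2m\rceil$. We use [3, Lemma 1]. For every even $d>0$, it gives symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $d$. Their absolute first moments $\mu_0,\mu_1$ differ by twice the best uniform error in approximating $|t|$ by polynomials of degree $d$. That error is of order $1/d$ by Bernstein's theorem [3, Section 3.1]. Hence

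$$\gamma:=\mu_1-\mu_0\gtrsim1/\log S.$$

Let $\mathsf P_i$ be $\nu_i^{\otimes m}$ conditioned on $\big||u|-\mu_i\big|\le\gamma/8$. By Chebyshev's inequality, each conditioning removes mass at most $16/(m\gamma^2)$. This is at most $1/32$ when $C_0$ is large.

**Lemma D.1 (Hidden arm).** *For either prior, suppose $K\epsilon^2\le mM/(256\varrho)$. For any learner, and any probability vectors $w_k$ on the arms determined by $\pi_k$,*

$$\mathbb E\sum_{k\le K}w_k(J)\le3K/8.$$

*Proof.* Put $N=\lfloor8\varrho K/(\alpha M)\rfloor$, so that $N\alpha\epsilon^2/m\le1/32$. We first compare the laws of $N$ successors of one arm under $\mathsf P_0$ and $\mathsf P_1$.

Ignore the conditioning for now. Each successor is either null or a leaf $(i,\pm)$. The pattern of null outcomes and pair indices has a law that does not depend on $u$. Given this pattern, the signs of different pairs are independent.

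If pair $i$ occurs $n_i$ times, its signs $\varsigma_1,\dots,\varsigma_{n_i}$ have density

$$\mathbb E\prod_t(1+\epsilon u_i\varsigma_t)=\sum_{T\subseteq[n_i]}\epsilon^{|T|}\,\mathbb E\big[u_i^{|T|}\big]\prod_{t\in T}\varsigma_t$$

with respect to the uniform law. The moments under the two priors agree through order $d$, and differ by at most one afterward. By Parseval's identity, the total variation distance for this pair is at most $\frac12(\sum_{l>d}\binom{n_i}l\epsilon^{2l})^{1/2}$.

We have $\mathbb E\binom{n_i}l\le(N\alpha/m)^l$. Summing over pairs and using Jensen's inequality bounds the total distance by

$$\frac m2\Big(\sum_{l>d}32^{-l}\Big)^{1/2}.$$

This is at most $1/8$ for the simple prior. For the moment-matched prior it is at most $1/16$, and restoring the conditioning adds at most $2/32$. So the distance is at most $1/8$ in both cases.

Now run the learner in an auxiliary experiment in which all arms are drawn from $\mathsf P_0$. Denote its expectation by $\mathbb E_0$, and let $N_j$ count the uses of arm $j$. Since $\sum_j\mathbb E_0N_j\le\varrho K/\alpha$, Markov's inequality gives $M^{-1}\sum_j\mathbb P_0(N_j>N)\le1/8$.

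Couple this experiment with the one in which $J=j$. Use the same learner randomness and the same successor sequences for all other rows. Make the first $N$ successors of arm $j$ agree with probability at least $7/8$. The two histories coincide unless this coupling fails or $N_j>N$. Averaging over $j$ gives

$$\mathbb E\sum_kw_k(J)\le\frac1M\sum_{j,k}\mathbb E_0w_k(j)+\frac K8+\frac K8=\frac KM+\frac K4\le\frac{3K}8.$$

□

For the remaining proofs, put $\lambda=H/(4\Delta)$ and $\Lambda=\lambda\kappa R\ge1$. Define

$$\mathrm{loss}(\pi)=\mathcal V_\tau(p)-V^\pi+\lambda(\rho^\pi-\tau).$$

### D.3 Proof of Theorem 7.1

Use the moment-matched prior and include the fallback. Set

$$\epsilon^2=\frac{mM}{256\varrho K},\qquad r_0=\frac\gamma8,\qquad \zeta=r_0\varrho,\qquad \mu=\mu_1-\frac\gamma8,\qquad \tau=\tau_0=\frac{R(1-\epsilon\mu)}2.$$

Take $K_1$ large enough that $\epsilon\le\zeta(1-\alpha)/(m\Lambda)$. By (D.1), a polynomial threshold suffices.

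The fallback has risk $\tau-\Delta$, and policies avoiding it have risk at least $\tau$. By concavity in the first action law, every kernel has gap exactly $\Delta$.

Consider the policy that steers to arm $J$ and takes at the lighter leaf of each pair. Its probability of taking, conditional on reaching a leaf, is $(1-\epsilon|u^J|)/2$. Since $|u^J|\ge\mu$, formula (D.2) shows that it is feasible. Hence

$$\mathcal V_\tau(p)\ge H/2+\zeta(1-\epsilon)/2.$$

For any Markov policy avoiding the fallback, convexity gives $|\bar u|\le\mu_0+\gamma/8+\gamma w(J)$. Combine this with (D.2), Proposition 3.1 and $\zeta\le\Lambda\gamma/8$. We obtain

$$\mathrm{loss}(\pi)\ge\frac{\Lambda\epsilon\gamma}2\Big(\frac34-w(J)\Big)-\zeta\epsilon\ge\frac{\Lambda\epsilon\gamma}2\Big(\frac12-w(J)\Big).\tag{D.3}$$

The fallback has loss at least $H/2-\lambda\Delta=H/4\ge\Lambda\epsilon$. The loss is concave in the first action law. So (D.3) holds for every Markov policy, with $w$ defined by its choices in the tree.

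Lemma D.1 now gives $\mathrm{BR}_r(K)+\lambda\mathrm{BR}_\rho(K)\ge\Lambda\epsilon\gamma K/16$. Substituting $\epsilon$ and using (D.1) proves the theorem. □

### D.4 Proof of Theorem 7.2

Use the simple prior, with $r_0=0$ and $\tau_0=R(1-\epsilon)/2$. Make every action take at leaf $(1,+)$ and skip at leaf $(1,-)$. Steering to $J$ then has risk exactly $\tau_0$.

For an arbitrary budgeted policy, reweight each entry probability from $\vartheta$ to $\vartheta/\alpha$, and each survival probability from $\alpha$ to one. Leave the policy's own draws unchanged. Every one-step density is at most $1/\alpha$. By (2.1) and induction, nested risk is at least the expected total cost under this reweighted law.

Let $w$ be the reweighted arm law conditional on entering the tree. Choose it arbitrarily if the policy always falls back. It is determined by the policy alone. Conditional on avoiding the fallback, the reweighted expected cost is

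$$\tau_0+\tfrac12\kappa R\epsilon\,(1-w(J)).\tag{D.4}$$

**Part 1.** Omit the fallback. Take $\epsilon=4\Delta/(\kappa R)\le1/2$ and $\tau=\tau_0+\Delta$. The gap is $\Delta$, and (D.4) gives $\rho^\pi-\tau\ge\Delta(1-2w(J))$.

Take $K=\lfloor M/(256\varrho\epsilon^2)\rfloor$. By (D.1), $K\gtrsim\omega^2SA/\Delta^2$. Lemma D.1 gives $\mathrm{BR}_\rho(K)\ge K\Delta/4$.

**Part 2.** Include the fallback. Take $\tau=\tau_0$ and $\epsilon^2=M/(256\varrho K)$, with $K_1$ large enough that $\Lambda\epsilon\le1/2$. The gap is $\Delta$, and $\mathcal V_\tau(p)=H/2$.

If a policy uses the fallback with probability $t$, then (D.4) gives

$$\mathrm{loss}(\pi)\ge t\,\frac H4+(1-t)\frac{\Lambda\epsilon}2(1-w(J))\ge\frac{\Lambda\epsilon}2(1-w(J)).$$

By Lemma D.1, the expected total loss is at least $5\Lambda\epsilon K/16$. By (D.1), this is at least a constant multiple of $(H/\Delta)\,\omega\sqrt{SAK}$. □
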